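# Random drifts and the limits of variance reduction

Claude

*Autonomous unpublished manuscript*

**Abstract :**

We ask how much variance can be removed from a Gaussian Monte Carlo computation by a method which knows the payoff only through its values. We consider all nonnegative payoffs which are increasing in the prices and have relative second moment at most $e^L$. No regularity is assumed. For nonnegative correlations, we show that the logarithm of the optimal worst-case number of evaluations is given by an entropy $\mathcal C(L)$ of the correlation matrix, up to a factor of order $\log(2+\mathcal C(L))$. This factor is a constant when the correlations are bounded away from zero. The lower bound holds for every adaptive algorithm. The upper bound is reached by a random drift whose law depends neither on the payoff nor on $L$.

For one Brownian asset observed at $T\ge16$ equally spaced dates, with $\log T\,(\log\log T)^3\le L\le T^{3/2}$, the optimal cost is $\exp\Theta(L^{1/3}\log^{2/3}T)$. The best deterministic drift can leave a relative second moment which is exponential in $L$.

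## 1 Introduction

Suppose that crude Monte Carlo needs about $e^L$ paths to price an option with a fixed relative error. Newton [19] showed that a stochastic drift can remove all the variance, but this drift depends on the unknown price. Arouna [2] therefore kept to deterministic drifts, as in [12], and learned the best one from evaluations of the payoff by a Robbins-Monro algorithm. His method was simplified and extended in [14], [15] and [17]. These works reach the best variance within a given family. They leave open the underlying question: how far can an automatic method of any kind bring down the cost $e^L$?

We answer this question for monotone payoffs, a class which contains all the Black-Scholes examples of [2], up to a change of sign for puts. We attach to the correlation matrix an entropy $\mathcal C(L)$ and a number $\theta\ge1$. When $\theta$ is finite, we prove that the least number $N$ of payoff evaluations which suffices for the whole class satisfies
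$$\tfrac18\,e^{\mathcal C(L)/64}\ \le\ N\ \le\ e^{C(1+\log\theta)\,\mathcal C(L)},$$
with a universal constant $C$. If all correlations are at least $\rho>0$, then $\theta\le\rho^{-1/2}$. If they are only nonnegative, $1+\log\theta$ can be replaced by $\log(2+\mathcal C(L))$. The upper bound requires no learning and no tuning: for each path, one draws the drift from a law fixed once for the market. Behind this result is a theorem with universal constants on both sides, for payoffs whose logarithmic gradient lies in an arbitrary compact convex set.

It is well known that a single change of drift can fail [13]. Mixtures placed at the dominating points [21] and feedback changes of measure [9] repair this in a large deviations limit, using the geometry of the given problem. The non-asymptotic bounds of [23] depend on the local shape of the boundary of the event. Monotonicity is used in [7] and [1] to bound failure probabilities. The number of evaluations needed to sample a Gaussian law tilted by a Lipschitz function is studied in [25]; this corresponds to the case where our convex set is a ball. Measures whose logarithmic gradient has low complexity are studied in [8], [10] and [4], and we follow Eldan [10] in using Föllmer's drift for them. We know of no earlier matching bounds for monotone payoffs under general correlations, or for general convex sets of gradients.

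Section 2 defines the cost and the entropy. Section 3 constructs the random drift and bounds its variance. Section 4 proves the lower bounds and the main theorems. Section 5 computes the optimal cost for multi-asset and path-dependent options. The appendix recalls the facts on Föllmer's drift that we use.

## 2 Mathematical Context

Throughout, $c$ and $C$ denote positive universal constants which may change from line to line. We write $B(r)$ for the closed Euclidean ball of radius $r$ about the origin.

### 2.1 Financial background

Let $Z\sim\mathcal N(0,I_m)$ and let $a_1,\dots,a_n$ be unit vectors of $\mathbb R^m$. In a Black-Scholes market, the price of a given asset at a given date is an increasing function of one factor $a_i\cdot Z$. The correlations of the factors are the numbers $a_i\cdot a_j$.

Write $x\preceq y$ if $a_i\cdot x\le a_i\cdot y$ for all $i$. A Borel payoff $G:\mathbb R^m\to[0,\infty)$ is *monotone* if $x\preceq y$ implies $G(x)\le G(y)$. Calls on baskets, averages, maxima and minima are monotone, and so are their digital and down-and-out versions. Puts are reduced to this case by changing $Z$ into $-Z$.

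The price is $V(G)=\mathbb E\,G(Z)$. For $L\ge1$ we set
$$\mathcal M_L=\big\{G\text{ monotone}:\ 0<V(G)<\infty,\ \ \mathbb E\,G^2(Z)\le e^LV(G)^2\big\}.\tag{1}$$
The indicators in $\mathcal M_L$ form the class $\mathcal E_L$ of monotone events of probability at least $e^{-L}$.

Let $\Gamma=\{\sum_ic_ia_i:c_i\ge0\}$, and let $\Pi$ be the Euclidean projection on this cone. The characterization of the projection gives
$$z\preceq\Pi z,\qquad z\cdot\Pi z=\|\Pi z\|^2,\qquad\|\Pi z\|\le\|z\|.\tag{2}$$

Let $u^*$ be the point of least norm in the convex hull of the $a_i$, and put $\theta=1/\|u^*\|$. This number is finite if the correlation matrix is invertible or has nonnegative entries. If all correlations are at least $\rho>0$, then $\theta\le\rho^{-1/2}$.

### 2.2 Importance sampling with a random drift

Put $\ell(\mu,x)=\mu\cdot x-\frac12\|\mu\|^2$. For a discrete law $\pi$ on $\mathbb R^m$, let $q_\pi(x)=\sum_\mu\pi(\mu)e^{\ell(\mu,x)}$. If $\mu$ is drawn from $\pi$ independently of $Z$, then $Z+\mu$ has density $q_\pi$ with respect to the law of $Z$. Hence $G(Z+\mu)/q_\pi(Z+\mu)$ is an unbiased estimator of $V(G)$, with second moment
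$$H_G(\pi)=\mathbb E\big[G^2(Z)/q_\pi(Z)\big].\tag{3}$$
For $\pi=\delta_\mu$, this is the function minimized in [2]. The following variant of the classical examples [13] shows what its minimum can be.

**Proposition 2.1.** *Suppose that two factors have correlation $r$. For each $L\ge1$ there is $G\in\mathcal M_L$ such that $H_G(\delta_\mu)\ge\frac12e^{(1-r)L/2}V(G)^2$ for all $\mu\in\mathbb R^m$.*

**Proof** Say $a_1\cdot a_2=r$. Take $\mu_j=\sqrt L\,a_j$ and $G=e^{\ell(\mu_1,\cdot)}+e^{\ell(\mu_2,\cdot)}$. Then $V(G)=2$ and $\mathbb E\,G^2(Z)\le4e^L$. Moreover
$$H_G(\delta_\mu)\ge e^{\|\mu-\mu_1\|^2}+e^{\|\mu-\mu_2\|^2}\ge2e^{\|\mu_1-\mu_2\|^2/4}=2e^{(1-r)L/2}.\qquad\Box$$

### 2.3 Cost and entropy

Let $\mathcal G$ be a class of payoffs. An *algorithm* knows $\mathcal G$ and the market, and has access to $G\in\mathcal G$ through its values. It may be randomized, it may choose each evaluation point from the previous answers, and its other computations are free. The algorithms of [2] are of this kind, and so are cross-entropy methods, splitting methods, and stochastic drifts trained on payoff values.

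We denote by $N(\mathcal G)$ the least $N$ for which some algorithm using at most $N$ evaluations returns $\hat V$ with
$$\mathbb P\big(|\hat V-V(G)|\le\tfrac12V(G)\big)\ge\tfrac34\qquad\text{for all }G\in\mathcal G.$$
Averaging independent copies of the estimator of Section 2.2, Chebyshev's inequality gives
$$N(\mathcal G)\le17\,\mathcal R(\mathcal G),\qquad\text{where}\quad\mathcal R(\mathcal G)=\inf_\pi\ \sup_{G\in\mathcal G}\ \frac{H_G(\pi)}{V(G)^2}.\tag{4}$$
Note that in $\mathcal R(\mathcal G)$ the law $\pi$ is chosen before the payoff.

A set is *$\epsilon$-separated* if its mutual distances are at least $\epsilon$. For a nonempty compact set $K$, let $M_K(\epsilon)$ be the largest size of an $\epsilon$-separated subset, and define
$$\mathcal C(K)=\inf_{\epsilon>0}\big(\epsilon^2+\log M_K(\epsilon)\big),\qquad\mathcal C(L)=\mathcal C\big(\Gamma\cap B(\sqrt L)\big).\tag{5}$$
The quantity $\mathcal C(K)$ is familiar in universal coding, where it controls the redundancy of the family $\mathcal N(\mu,I_m)$, $\mu\in K$ (see [24], [18]). The function $\mathcal C(L)$ is nondecreasing and depends only on the correlation matrix.

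Since $M_K$ is nonincreasing,
$$\mathcal C(K)\ge\min\big(\epsilon^2,\log M_K(\epsilon)\big)\quad\text{for every }\epsilon>0.\tag{6}$$
By scaling, and because $\Gamma\cap B(\sqrt L)$ contains a segment of length $\sqrt L$,
$$\mathcal C(\lambda L)\le\lambda\,\mathcal C(L)\ \text{ for }\lambda\ge1,\qquad\mathcal C(L)\ge\tfrac12(1+\log L).\tag{7}$$
We also use the Gilbert-Varshamov bound: $\{0,1\}^k$ contains at least $e^{k/8}$ words at mutual Hamming distance at least $k/4$.

## 3 Random drifts

We first treat payoffs with a Lipschitz logarithm. We then pass to bounded monotone payoffs by an envelope, and to all monotone payoffs by cutting them into levels.

### 3.1 General framework

Let $K\subset\mathbb R^m$ be nonempty, compact and convex, and put $h_K(z)=\max_{u\in K}u\cdot z$. Let $\mathcal G_K$ be the class of payoffs $G=e^f$ such that
$$f(y)-f(x)\le h_K(y-x)\qquad\text{for all }x,y.\tag{8}$$
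For a differentiable payoff, this means that $\nabla\log G$ takes its values in $K$. In this subsection we write $M=M_K$.

**Theorem 1.** *Let $\epsilon>0$ and let $F$ be a maximal $\epsilon$-separated subset of $K$. Let $\pi$ be the law of the midpoint of two independent uniform points of $F$. Then for every $G\in\mathcal G_K$,*
$$\log\frac{H_G(\pi)}{V(G)^2}\le20\,\epsilon^2+6000\log M(\epsilon).$$

**Remark 3.1.** Neither the dimension nor the Gaussian width $\mathbb E\,h_K(Z)$, which is the complexity used in [10], appears in this bound. The entropy can be much smaller than the width. For $K=B(r)$ we have $\mathcal C(K)\le4r^2$, while the width is of order $r\sqrt m$.

The proof uses two lemmas. The first concerns local entropy, a classical tool in estimation under convex constraints (see [24], [20]). Let $e^{D(s)}$ be the largest size of an $s$-separated subset of $K$ of diameter at most $4s$.

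**Lemma 1.** *1) The function $D$ is nonincreasing.*

*2) For each integer $k\ge1$, an $s$-separated subset of $K$ of diameter at most $2^{k+1}s$ has at most $e^{kD(s)}$ points.*

*3) We have $\int_{2\epsilon}^\infty D(s)\,\frac{ds}s\le\log10\cdot\log M(\epsilon)$.*

**Proof** For 1), contract a set towards a point of $K$. By convexity it stays in $K$.

For 2), we use induction on $k$, for all $s$ at once. The case $k=1$ is the definition. For $k\ge2$, take a maximal $2s$-separated subset of the given set. It has at most $e^{(k-1)D(2s)}\le e^{(k-1)D(s)}$ points. The balls of radius $2s$ about these points cover the given set, and each contains at most $e^{D(s)}$ of its points.

For 3), let $x$ run through a $5s$-separated subset of $K$, and let $y$ run through an $s$-separated subset of diameter at most $4s$. The points $(x+y)/2$ lie in $K$, and distinct pairs give points at distance at least $s/2$. Thus $D(s)\le\log M(s/2)-\log M(5s)$. Since $M(s)=1$ for large $s$,
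$$\int_{2\epsilon}^\infty D(s)\frac{ds}s\le\int_\epsilon^{10\epsilon}\log M(s)\frac{ds}s\le\log10\cdot\log M(\epsilon).\qquad\Box$$

The second lemma explains the midpoints. The idea of using segments between points to gain a quadratic term comes from Audibert's star estimator [3].

**Lemma 2.** *Let $\pi$ be as in Theorem 1. Let $\tau>0$ and $s\ge\epsilon$ satisfy $s^2\ge256\,\tau^2D(s)$. There is a convex Lipschitz function $\Psi$ such that, for all $x\in\mathbb R^m$,*
$$\tfrac12\|x\|^2-\operatorname{dist}(x,K)^2\le\Psi(x)+4s^2,\tag{9}$$
$$\mathbb E\,\Psi(x+\tau Z)\le\log q_\pi(x)+2\log M(\epsilon)+s^2.\tag{10}$$

**Proof** Let $F_s$ be a maximal $s$-separated subset of $F$, and set
$$\Psi(x)=\max_{w\in F_s}\ell(w,x)=\tfrac12\|x\|^2-\tfrac12\operatorname{dist}(x,F_s)^2.$$
Each point of $K$ is within $\epsilon+s\le2s$ of $F_s$. Hence $\frac12\operatorname{dist}(x,F_s)^2\le\operatorname{dist}(x,K)^2+4s^2$, which is (9).

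Fix $x$, and let $\mu\in F_s$ achieve the maximum in $\Psi(x)$. For $w\in F_s$, the point $(\mu+w)/2$ has mass at least $M(\epsilon)^{-2}$ under $\pi$. Therefore
$$\log q_\pi(x)+2\log M(\epsilon)\ \ge\ \ell\Big(\frac{\mu+w}2,x\Big)\ \ge\ \ell(w,x)+\tfrac18\|w-\mu\|^2.$$
Since $\mathbb E(\mu\cdot Z)=0$, it remains to show that
$$E:=\mathbb E\max_{w\in F_s}\Big(\tau Z\cdot(w-\mu)-\tfrac18\|w-\mu\|^2\Big)\le s^2.$$
The inequality $\mathbb E\max_w\zeta_w\le\lambda^{-1}\log\sum_w\mathbb E\,e^{\lambda\zeta_w}$, with $\lambda=1/(8\tau^2)$, gives
$$E\le8\tau^2\log\sum_{w\in F_s}\exp\Big(-\frac{\|w-\mu\|^2}{128\,\tau^2}\Big).$$

If $D(s)=0$, then $F_s=\{\mu\}$ by Lemma 1, and $E=0$. Otherwise $D(s)\ge\log2$. For $k\ge1$, at most $e^{kD(s)}$ points of $F_s$ satisfy $2^{k-1}s\le\|w-\mu\|<2^ks$. Each of them contributes at most $e^{-2\cdot4^{k-1}D(s)}\le e^{-2kD(s)}$ to the sum. The sum is thus at most $1+\sum_{k\ge1}2^{-k}=2\le e^{D(s)}$, and $E\le8\tau^2D(s)\le s^2$. $\Box$

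**Proof of Theorem 1.** Write $G=e^f$ and $g=G^2/q_\pi$. The function $\log g$ is Lipschitz, and $\mathbb E\,g(Z)=H_G(\pi)$. Let
$$X_t=B_t+\int_0^tv_r\,dr,\qquad0\le t\le1,$$
be the Föllmer process of $g$, described in the appendix. By property (A),
$$\log H_G(\pi)=2\,\mathbb Ef(X_1)-\mathbb E\log q_\pi(X_1)-\frac12\,\mathbb E\int_0^1\|v_t\|^2dt.\tag{11}$$

Let $u_t$ be the projection of $v_t$ on $K$. Then $h_K(v_t-u_t)=u_t\cdot(v_t-u_t)$. By (8) and the convexity of $h_K$,
$$f(X_1)\le f\Big(B_1+\int_0^1u_t\,dt\Big)+\int_0^1u_t\cdot(v_t-u_t)\,dt.$$
The drift $u$ is bounded and adapted, so property (C) gives
$$\begin{aligned}\mathbb Ef(X_1)&\le\log V(G)+\mathbb E\int_0^1\Big(\tfrac12\|u_t\|^2+u_t\cdot(v_t-u_t)\Big)dt\\&=\log V(G)+\frac12\,\mathbb E\int_0^1\big(\|v_t\|^2-\operatorname{dist}(v_t,K)^2\big)dt.\end{aligned}$$
Inserting this in (11), we obtain
$$\log\frac{H_G(\pi)}{V(G)^2}\le\int_0^1\mathbb E\Big[\tfrac12\|v_t\|^2-\operatorname{dist}(v_t,K)^2-\log q_\pi(X_1)\Big]dt.\tag{12}$$

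Fix $t\in(0,1)$ and put $\tau^2=t/(1-t)$. Define
$$s(t)=\inf\{s>0:\ s^2\ge256\,\tau^2D(s)\}.$$
As $D$ is nonincreasing, Lemma 2 applies to every $s>\max(2\epsilon,s(t))$. By property (B), $v_t$ is a conditional expectation of $X_1+\tau Z'$, where $Z'$ is standard Gaussian and independent of $X_1$. Jensen's inequality and (10) give
$$\mathbb E\,\Psi(v_t)\le\mathbb E\,\Psi(X_1+\tau Z')\le\mathbb E\log q_\pi(X_1)+2\log M(\epsilon)+s^2.$$
Together with (9), this shows that the integrand in (12) is at most $2\log M(\epsilon)+5\max(2\epsilon,s(t))^2$.

If $s<s(t)$, then $s^2<256\,\tau^2D(s)$, and so $1-t<256\,D(s)/s^2$. By Lemma 1,
$$\int_0^1\max(2\epsilon,s(t))^2dt\le4\epsilon^2+\int_{2\epsilon}^\infty2s\,\frac{256\,D(s)}{s^2}\,ds\le4\epsilon^2+512\log10\cdot\log M(\epsilon).$$
The theorem follows because $2+2560\log10<6000$. $\Box$

### 3.2 Application to monotone payoffs

From now on we assume that $\theta<\infty$. Call a set $\mathcal W\subset B(3)$ *dominating* if for each $z\in B(1)$ there is $w\in\mathcal W$ with $z\preceq w$. Let $W$ be the least size of such a set, and put
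$$D_0=\log M_{\Gamma\cap B(1)}(1/5).$$

**Lemma 3.** *1) We have $\log W\le(1+\log\theta)D_0$.*

*2) If all correlations are nonnegative, then $\theta\le16D_0+2$.*

**Proof** 1) The minimality of $u^*$ gives $a_i\cdot u^*\ge\|u^*\|^2$ for all $i$. So the vector $v^*=\theta^2u^*$ has norm $\theta$, and $z\preceq v^*$ for all $z\in B(1)$.

Let $F_0$ be a maximal $1/5$-separated subset of $\Gamma\cap B(1)$. For $z\in B(1)$, (2) gives $z\preceq\Pi z=w_1+z_1/5$ with $w_1\in F_0$ and $z_1\in B(1)$. Repeat this with $z_1$, and so on. After $k=\lceil\log_5\theta\rceil$ steps,
$$z\preceq\sum_{j=1}^k5^{1-j}w_j+5^{-k}v^*.$$
The right side has norm at most $3$ and takes at most $e^{kD_0}$ values.

2) Put $k=\lfloor\theta/2\rfloor$; we may assume that $k\ge1$. Draw $b_1,\dots,b_k$ independently among the $a_i$, from a law with mean $u^*$. Then $\mathbb E\sum_{i\ne j}b_i\cdot b_j\le k^2/\theta^2\le1/4$. Fix an outcome for which this sum is at most $1/4$. Its terms are nonnegative, so the Gram matrix of the $b_i$ has its eigenvalues in $[3/4,5/4]$.

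Let $\omega$ run through a Gilbert-Varshamov family in $\{0,1\}^k$. The points $\frac1{2\sqrt k}\sum_i\omega_ib_i$ lie in $\Gamma\cap B(1)$, and their squared distances are at least $3/64>1/25$. Hence $k\le8D_0$. $\Box$

**Lemma 4.** *For each $L\ge1$ there is a law $\pi_L$, with at most $e^{C\mathcal C(L)}$ atoms, which has the following property. If $V>0$ and $G$ is monotone with $V(G)\le V$ and $G\le e^LV$ everywhere, then*
$$H_G(\pi_L)\le W^2e^{C\mathcal C(L)}V^2.$$

**Proof** Put $\Lambda=9\sqrt L$ and $K=\Gamma\cap B(\Lambda)$. By (7) we can choose $\epsilon$ with $\epsilon^2+\log M_K(\epsilon)\le82\,\mathcal C(L)$. Let $\pi_L$ be the corresponding law in Theorem 1. We may assume that $G$ is not identically zero. Define
$$\tilde G(x)=\sup_{z\in\mathbb R^m}G(x+z)\,e^{-\Lambda\|z\|}.$$
This function is positive, bounded and monotone. It dominates $G$, and $f=\log\tilde G$ is $\Lambda$-Lipschitz. By (2),
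$$f(x+z)\le f(x+\Pi z)\le f(x)+\Lambda\|\Pi z\|\le f(x)+h_K(z).$$
Thus $\tilde G\in\mathcal G_K$, and Theorem 1 gives
$$H_G(\pi_L)\le H_{\tilde G}(\pi_L)\le e^{C\mathcal C(L)}V(\tilde G)^2.$$

It remains to bound $V(\tilde G)$. For $0<\eta<1$, Hölder's inequality gives
$$\mathbb E\,G(Z+y)=\mathbb E\big[G(Z)e^{\ell(y,Z)}\big]\le V\exp\Big(\eta L+\frac{\|y\|^2}{2\eta}\Big).$$
If $0<\|y\|<\sqrt{2L}$, the choice $\eta=\|y\|/\sqrt{2L}$ yields
$$\mathbb E\,G(Z+y)\le Ve^{\sqrt{2L}\,\|y\|}.\tag{13}$$
For the other values of $y$, (13) follows directly from the assumptions on $G$.

Let $\mathcal W$ be a dominating set of size $W$. If $k-1\le\Lambda\|z\|\le k$ for an integer $k\ge1$, then $z\preceq kw/\Lambda$ for some $w\in\mathcal W$. Hence
$$\tilde G(x)\le\sum_{k\ge1}\sum_{w\in\mathcal W}e^{1-k}\,G(x+kw/\Lambda).$$
Since $3\sqrt{2L}/\Lambda\le1/2$, (13) gives $V(\tilde G)\le WV\sum_{k\ge1}e^{1-k/2}\le5WV$. The numerical factor is absorbed by (7). $\Box$

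### 3.3 Removing the truncation

We now combine all scales into one law,
$$\pi^*=\frac12\,\delta_0+\sum_{k\ge0}2^{-k-2}\,\pi_{2^k}.\tag{14}$$
It depends only on the vectors $a_i$.

**Proposition 3.1.** *For every $L\ge1$ and every $G\in\mathcal M_L$,*
$$\frac{H_G(\pi^*)}{V(G)^2}\le\min\Big(2e^L,\ W^{18}e^{C\mathcal C(L)}\Big).$$

**Proof** The first bound holds because $q_{\pi^*}\ge1/2$.

Let $A$ be a monotone event of probability $p>0$. Put $L_p=\max(1,\log(1/p))$ and choose $k$ with $L_p\le2^k<2L_p$. Then $H_{\mathbf 1_A}(\pi^*)\le8L_p\,H_{\mathbf 1_A}(\pi_{2^k})$. By Lemma 4 and (7), there is a universal $C_1\ge1$ such that
$$H_{\mathbf 1_A}(\pi^*)^{1/2}\le p\,e^{\Xi(L_p)},\qquad\text{where}\quad\Xi(L)=\log W+C_1\mathcal C(L).$$
The function $\Xi$ is nondecreasing, and $\Xi(\lambda L)\le\lambda\,\Xi(L)$ for $\lambda\ge1$. Fix $L\ge1$ and put $\eta=\Xi(L)/L$. Then $\Xi(L_p)\le\Xi(L)+\eta\log(1/p)$, so that
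$$H_{\mathbf 1_A}(\pi^*)^{1/2}\le e^{\Xi(L)}p^{1-\eta}.\tag{15}$$

If $\eta\ge1/4$, then $2e^L\le e^{18\,\Xi(L)}$ and we are done. Suppose that $\eta<1/4$, and normalize $V(G)=1$. The events $\{G>y\}$ are monotone. Their probabilities $p_y$ satisfy $\int_0^\infty p_y\,dy=1$ and $p_y\le\min(1,e^L/y^2)$. In particular $\int_0^\infty p_y^{3/4}dy\le3e^{L/2}\le e^{2L}$. By Minkowski's inequality, (15) and Hölder's inequality,
$$H_G(\pi^*)^{1/2}\le e^{\Xi(L)}\int_0^\infty p_y^{1-\eta}dy\le e^{\Xi(L)}\Big(\int_0^\infty p_y\,dy\Big)^{1-4\eta}\Big(\int_0^\infty p_y^{3/4}dy\Big)^{4\eta}\le e^{9\,\Xi(L)}.\qquad\Box$$

**Remark 3.2.** Under a fourth moment bound, a finite mixture suffices. Let $G$ be monotone with price $V$ and $\mathbb E\,G^4(Z)\le e^{2L}V^4$. Put $G'=\min(G,e^LV)$. Then $\mathbb E\,(G-G')^2(Z)\le V^2$, and Lemma 4 applies to $G'$. Hence $\frac12(\delta_0+\pi_L)$ gives a relative second moment at most $W^2e^{C\mathcal C(L)}$. Once its atoms are tabulated, one likelihood ratio costs $m\,e^{C\mathcal C(L)}$ operations.

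## 4 The optimal cost

The lower bounds rest on a standard argument.

**Lemma 5.** *Let $G_0,\dots,G_k\in\mathcal G$. Suppose that the sets $\{G_j\ne G_0\}$, $1\le j\le k$, are pairwise disjoint, and that $V(G_j)\ge4V(G_0)>0$ for $j\ge1$. Then $N(\mathcal G)\ge k/2$.*

**Proof** Take a successful algorithm with $N$ evaluations, and run it on $G_0$. For some $j$, it visits $\{G_j\ne G_0\}$ with probability at most $N/k$. Outside this event, the runs on $G_0$ and $G_j$ with the same random choices coincide. But the event $\hat V<2V(G_0)$ has probability at least $3/4$ for $G_0$, and at most $1/4$ for $G_j$. Hence $N/k\ge1/2$. $\Box$

The next two theorems are the main results of the paper.

**Theorem 2.** *For every dimension $m$ and every nonempty compact convex set $K\subset\mathbb R^m$,*
$$\tfrac18\,e^{\mathcal C(K)/32}\ \le\ N(\mathcal G_K)\ \le\ 17\,\mathcal R(\mathcal G_K)\ \le\ 17\,e^{6000\,\mathcal C(K)}.$$

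**Theorem 3.** *Assume that $\theta<\infty$, and let $\pi^*$ be the law (14). For every $L\ge1$ the following hold.*

*(1) We have*
$$\tfrac18\,e^{\mathcal C(L)/64}\ \le\ N(\mathcal M_L)\ \le\ 17\sup_{G\in\mathcal M_L}\frac{H_G(\pi^*)}{V(G)^2}\ \le\ e^{C(1+\log\theta)\,\mathcal C(L)}.$$

*(2) If all correlations are nonnegative, the same holds with $\log(2+\mathcal C(L))$ in place of $1+\log\theta$.*

*(3) If $L\ge16$, then $N(\mathcal E_L)\ge\frac19\big(e^{\mathcal C(L)}/L\big)^{1/256}$.*

**Remark 4.1.** Suppose that all correlations are at least $\rho>0$. If any adaptive method prices every payoff of $\mathcal M_L$ with $N$ evaluations, then independent sampling with the drift law $\pi^*$ does so with $(8N)^{C\log(e/\rho)}$ evaluations. This holds for any number of assets and dates.

**Remark 4.2.** Some condition on the correlations is needed. If $n=2$ and $a_2=-a_1$, then $\theta=\infty$ and every nonnegative function of $a_1\cdot x$ is monotone. Split the line into $k=\lfloor e^L\rfloor$ intervals $I_j$ of equal Gaussian mass. Lemma 5, with $G_0=1$ and $G_j(x)=1+3k\mathbf 1_{I_j}(a_1\cdot x)$, gives $N(\mathcal M_L)\ge k/2$. Yet $\mathcal C(L)\le C(1+\log L)$ in this market.

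**Proof of Theorem 2.** The upper bounds follow from (4) and Theorem 1.

Put $k=\lfloor\frac12e^{\mathcal C(K)/32}\rfloor$. If $k\le1$, the lower bound holds because at least one evaluation is needed. Suppose that $k\ge2$, and let $\epsilon^2=\mathcal C(K)/2$. By (5), $\log M_K(\epsilon)\ge\mathcal C(K)/2$. So $K$ contains $\epsilon$-separated points $\mu_1,\dots,\mu_k$. Write $\ell_j=\ell(\mu_j,\cdot)$ and define
$$f_0=\max_{i<j}\frac{\ell_i+\ell_j}2,\qquad f_j=\max(f_0,\ell_j),\quad1\le j\le k.$$
These are maxima of affine functions with slopes in $K$, so the payoffs $G_j=e^{f_j}$ belong to $\mathcal G_K$.

If $f_j(x)\ne f_0(x)$, then $\ell_j(x)>\ell_i(x)$ for all $i\ne j$. The sets $\{G_j\ne G_0\}$ are therefore disjoint. For $j\ge1$ we have $V(G_j)\ge1$, while
$$V(G_0)\le\sum_{i<j}e^{-\|\mu_i-\mu_j\|^2/8}\le\frac{k^2}2e^{-\epsilon^2/8}\le\frac18.\tag{16}$$
Lemma 5 gives $N(\mathcal G_K)\ge k/2\ge\frac18e^{\mathcal C(K)/32}$. $\Box$

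**Proof of Theorem 3.** We begin with the lower bound in (1). Let $K=\Gamma\cap B(\sqrt{L/2})$ and $e^f\in\mathcal G_K$. By (8), $f$ is monotone and $\sqrt{L/2}$-Lipschitz. Gaussian concentration [6] states that $\mathbb E\,e^{\psi(Z)}\le e^{\mathbb E\psi(Z)+r^2/2}$ for every $r$-Lipschitz $\psi$. With Jensen's inequality, it gives
$$\mathbb E\,e^{2f(Z)}\le e^{2\mathbb Ef(Z)+L}\le e^LV(e^f)^2.$$
Thus $\mathcal G_K\subset\mathcal M_L$. By scaling, $\mathcal C(K)\ge\mathcal C(L)/2$, and Theorem 2 applies.

For the upper bounds we use Chebyshev's inequality and Proposition 3.1. By (6), $\mathcal C(L)\ge\min(L/25,D_0)$. If $L\le25\,\mathcal C(L)$, the bound $2e^L$ suffices. Otherwise $D_0\le\mathcal C(L)$, and Lemma 3 gives $\log W\le(1+\log\theta)\mathcal C(L)$. For nonnegative correlations it also gives $\theta\le16\,\mathcal C(L)+2$. This proves (1) and (2).

For (3), let $S=\{u\in\Gamma:\|u\|^2=L\}$ and $k=\lfloor\frac12e^{\mathcal C(S)/32}\rfloor$. We claim that
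$$N(\mathcal E_L)\ge\tfrac18e^{\mathcal C(S)/32}.\tag{17}$$
As before, we may suppose that $k\ge2$ and take $\epsilon$-separated points $\mu_1,\dots,\mu_k\in S$, with $\epsilon^2=\mathcal C(S)/2$. Let $\bar\Phi$ be the standard Gaussian tail function. The half-spaces $U_j=\{x:\mu_j\cdot x\ge L\}$ are monotone and have probability $p=\bar\Phi(\sqrt L)$.

For $i\ne j$, the midpoint of $\mu_i$ and $\mu_j$ has squared norm at most $L-\epsilon^2/4$. So $U_i\cap U_j$ is contained in a half-space at squared distance at least $L+\epsilon^2/4$ from the origin. Since $\bar\Phi(r)e^{r^2/2}$ is decreasing, its probability is at most $pe^{-\epsilon^2/8}$.

Let $A_0$ be the union of all these intersections and of one monotone half-space of probability $p/16$. Put $A_j=A_0\cup U_j$. As in (16), $p/16\le\mathbb P(Z\in A_0)\le3p/16$. The bound $\bar\Phi(r)\ge e^{-r^2/2}/(\sqrt{2\pi}(1+r))$ gives $p/16\ge e^{-L}$ for $L\ge16$, so all these events lie in $\mathcal E_L$. The sets $A_j\setminus A_0$ are disjoint, and Lemma 5 gives (17).

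Finally, for any $\delta>0$, take a maximal $\delta$-separated subset of $S$. Multiply it by the numbers $j/\sqrt L$, for integers $0\le j\le\sqrt L$. The open balls of radius $\delta+1$ about these points cover $\Gamma\cap B(\sqrt L)$. Hence
$$\mathcal C(L)\le(2\delta+2)^2+\log(1+\sqrt L)+\log M_S(\delta).$$
Taking the infimum in $\delta$ gives $\mathcal C(L)\le8\,\mathcal C(S)+8+\log L$. With (17), this proves (3). $\Box$

## 5 Examples

We compute the optimal cost for the two families of Black-Scholes products tested in [2]: options on several assets, and options on a path. In both cases the factor $\log\theta$ disappears in the stated range.

### 5.1 Options on many assets

**Theorem 4.** *Suppose that $n\ge2$ and that all correlations are at least $\rho>0$. Put $J=\rho^{-1}\log n$, and let $L\ge\max\big(1,J\log^2(e/\rho)\big)$. Then*
$$H_G(\pi^*)\le e^{C\sqrt{LJ}}\,V(G)^2\qquad\text{for all }G\in\mathcal M_L.$$
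*If moreover all correlations between distinct factors equal $\rho\le1/2$, and $L\le\sqrt n$, then*
$$N(\mathcal M_L)\ge N(\mathcal E_L)\ge c\,e^{c\sqrt{LJ}}.$$

**Proof** The set $K=\Gamma\cap B(1)$ is contained in $\theta\operatorname{conv}(0,a_1,\dots,a_n)$. Hence $\mathbb E\,h_K(Z)\le\theta\sqrt{2\log(n+1)}\le C\sqrt J$. Sudakov's inequality [6] states that $\delta\sqrt{\log M_K(\delta)}\le C\,\mathbb E\,h_K(Z)$. It gives $\log M_K(\delta)\le CJ/\delta^2$, and therefore
$$\mathcal C(L)\le\inf_{\epsilon>0}\big(\epsilon^2+CLJ/\epsilon^2\big)\le C\sqrt{LJ}.$$
By Lemma 3, $\log W\le CJ\log(e/\rho)\le C\sqrt{LJ}$. Proposition 3.1 gives the upper bound.

The hypotheses of the lower bound force $n\ge1000$. Put $k=\lceil\sqrt{LJ}/\log n\rceil$, so that $1/\rho\le k\le\sqrt n$. Take $k$ disjoint groups of $Q=\lfloor\sqrt n\rfloor$ factors, and call a choice of one factor in each group a word. At most $2^kQ^{k/2}$ words differ from a given one in fewer than $k/2$ places. So we can choose greedily at least $(Q/4)^{k/2}\ge n^{k/8}$ words which differ pairwise in at least $k/2$ places.

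To a word $\omega$, associate $\mu_\omega=\lambda\sum_{i\in\omega}a_i$, with $\lambda^2=L/(2k^2\rho)$. Then $\|\mu_\omega\|^2\le\lambda^2(k^2\rho+k)\le L$. The squared distances are at least $\lambda^2(1-\rho)k\ge L/(4k\rho)$. By (6),
$$\mathcal C(L)\ge\min\Big(\frac L{4k\rho},\frac{k\log n}8\Big)\ge\frac18\sqrt{LJ}.$$
Part (3) of Theorem 3 concludes, since $\log L\le\frac12\mathcal C(L)+C$ here. $\Box$

### 5.2 Path-dependent options

Consider $d$ independent Brownian motions observed at $T$ equally spaced dates. The factors are the normalized partial sums of $d$ independent Gaussian sequences of length $T$. The cone $\Gamma$ consists of the $d$-tuples of nonnegative nonincreasing sequences.

**Theorem 5.** *Let $T\ge16$, $J=d\log T$ and $L\ge J\log^3J$. Then*
$$H_G(\pi^*)\le\exp\big(CL^{1/3}J^{2/3}\big)V(G)^2\qquad\text{for all }G\in\mathcal M_L.$$
*If moreover $L\le JT^{3/2}$, then*
$$N(\mathcal M_L)\ge N(\mathcal E_L)\ge c\exp\big(cL^{1/3}J^{2/3}\big).$$

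**Proof** We first show that
$$\log M_{\Gamma\cap B(1)}(\delta)\le CJ/\delta,\qquad0<\delta\le1.\tag{18}$$
We use the classical entropy bound for monotone functions [22, Theorem 2.7.5]. It implies that the monotone sequences of length $l$ with values in $[0,h]$ can be covered by $\exp(Ch\sqrt l/r)$ Euclidean balls of radius $r$.

For each asset, split the dates $1,\dots,T$ into the dyadic blocks $[2^j,2^{j+1})$. There are $J_1\le CJ$ blocks in all. Given $u\in\Gamma\cap B(1)$ and a block $I$ starting at $2^j$, let $r_I$ be $2^{j/2}$ times the first value of $u$ on $I$. By monotonicity, $r_I^2$ is at most twice the sum of the squared values of that sequence over the dates in $(2^{j-1},2^j]$. Hence $\sum_Ir_I^2\le2$.

The integers $k_I=\lceil r_I\sqrt{J_1}\rceil$ therefore have sum at most $3J_1$, and there are at most $16^{J_1}$ possible families of them. Given these integers, the restrictions of $u$ to $I$ are covered by $e^{Ck_I/\delta}$ balls of radius $\delta/(3\sqrt{J_1})$. Taking products gives a cover of $\Gamma\cap B(1)$ by $e^{CJ/\delta}$ balls of radius $\delta/3$. This proves (18).

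Taking $\epsilon^3=J\sqrt L$ in (5), we obtain $\mathcal C(L)\le CL^{1/3}J^{2/3}$. The correlations are nonnegative and $D_0\le CJ$. So Lemma 3 gives $\log W\le CJ\log J\le CL^{1/3}J^{2/3}$, and Proposition 3.1 gives the upper bound.

For the lower bound, let $k$ be the largest power of two with $k\le(L/J)^{1/3}$. Then $k\le\sqrt T$. Keep the complete dyadic blocks of length at least $\sqrt T$. Each asset has at least one, and their total number $J_2$ is at least $cJ$. Cut each of them into $k$ equal pieces, and assign a bit to every piece.

Put $\lambda^2=L/(2J_2)$. On the piece of index $i\in\{0,\dots,k-1\}$ of a block of length $2^j$, carrying the bit $\omega$, give the sequence the value
$$\lambda\,2^{-j/2}\Big(1-\frac{i+\omega}{4k}\Big).$$
If the first block kept starts at $2^{j_0}$, use the value $\lambda2^{-j_0/2}$ before it. Use the value $0$ after the last block kept. The sequences are nonincreasing because $3/4>2^{-1/2}$. Their total squared norm is at most $\lambda^2(J_2+d)\le L$.

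Each differing bit contributes $\lambda^2/(16k^3)$ to the squared distance between two such points. The Gilbert-Varshamov bound thus gives at least $e^{kJ_2/8}$ points at squared distances at least $L/(128k^2)$. By (6), $\mathcal C(L)\ge cL^{1/3}J^{2/3}$. Part (3) of Theorem 3 concludes for $L\ge16$. The case $L<16$ is covered by decreasing $c$. $\Box$

**Remark 5.1.** In this market, the first and last dates of an asset have correlation $T^{-1/2}\le1/4$. By Proposition 2.1, the optimal deterministic drift can leave a relative second moment of at least $\frac12e^{3L/8}$, even though it is fitted to the payoff.

### 5.3 Local volatility

The model of [2] has a local volatility. When this volatility is smooth and positive, an increasing change of variable puts the model in the form $d\xi_t=b(t,\xi_t)dt+dB_t$. We consider the Euler scheme of this equation on $[0,1]$, with a fixed starting point:
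$$\xi_k=\xi_{k-1}+\frac1T\,b_k(\xi_{k-1})+\frac{Z_k}{\sqrt T},\qquad1\le k\le T.$$

**Proposition 5.1.** *Suppose that the functions $b_k$ are $\beta$-Lipschitz and that $T\ge\max(16,2\beta)$. There are a law $\pi$, depending only on $\beta$ and $T$, and a constant $C_\beta$, depending only on $\beta$, with the following property. Let $L\ge\log T\,(\log\log T)^3$. Let $G$ be a nonnegative Borel function of $(\xi_1,\dots,\xi_T)$, nondecreasing in each variable, with positive finite price and $\mathbb E\,G^2\le e^LV(G)^2$. Then*
$$H_G(\pi)\le\exp\big(C_\beta L^{1/3}\log^{2/3}T\big)V(G)^2.$$

**Proof** Put $\alpha=1-\beta/T$, $Y_0=0$ and $Y_k=\alpha Y_{k-1}+Z_k/\sqrt T$. The differences $\zeta_k=\xi_k-Y_k$ satisfy
$$\zeta_k=\zeta_{k-1}+\frac1T\big(b_k(\zeta_{k-1}+Y_{k-1})+\beta Y_{k-1}\big).$$
The right side is nondecreasing in $\zeta_{k-1}$ and in $Y_{k-1}$. By induction, $G$ is monotone for the market whose factors are the normalized $Y_k$.

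These factors have nonnegative correlations. Their cone is the image of the cone of Section 5.2, with $d=1$, by the diagonal matrix with entries $\alpha^{-j}\in[1,e^{2\beta}]$. Hence (18) holds with $Ce^{2\beta}$ in place of $C$. The bound follows as in Theorem 5, with the law $\pi^*$ of this market. $\Box$

## 6 Concluding remarks

For monotone payoffs in a market with positive correlations, the achievable variance reduction is governed by the entropy of the cone of drifts. In the worst case, learning from the payoff improves on a fixed random drift by at most a power, as quantified in Remark 4.1.

Learning can still do much better on a particular payoff, and the two approaches combine. For any drift $\mu$, for instance one produced by the algorithm of [2], formula (3) gives
$$H_G\big(\tfrac12\pi^*+\tfrac12\delta_\mu\big)\le2\min\big(H_G(\pi^*),H_G(\delta_\mu)\big).$$

Our results have three limits. The constants in the exponents are large, so the theorems give orders of growth and do not predict the gain at usual strikes. The lower bounds concern methods which see the payoff through its values, and a method which uses its formula is not subject to them. Finally, we do not know whether the logarithmic factor in part (2) of Theorem 3 can be removed for every matrix of nonnegative correlations.

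## 7 Appendix

We recall three known facts, with their short proofs. See [11] and [16] for the first two, and [5] for the third.

### 7.1 Föllmer's drift

Let $g>0$ have a Lipschitz logarithm, and write $P_sg(x)=\mathbb E\,g(x+\sqrt s\,Z)$. Let $(X_t)_{t\le1}$ be the coordinate process on Wiener space, with filtration $(\mathcal F_t)$. We work under the probability with density $g(X_1)/\mathbb E\,g(Z)$ with respect to Wiener measure. For $t<1$ put
$$v_t=\nabla\log P_{1-t}g\,(X_t).$$
This drift is bounded by the Lipschitz constant of $\log g$. By Itô's formula the density equals $\exp\big(\int_0^1v_t\cdot dX_t-\frac12\int_0^1\|v_t\|^2dt\big)$. By Girsanov's theorem, $B_t=X_t-\int_0^tv_r\,dr$ is a Brownian motion.

### 7.2 The three properties

**(A)** *We have $\log\mathbb E\,g(Z)=\mathbb E\log g(X_1)-\frac12\mathbb E\int_0^1\|v_t\|^2dt$.*

Indeed, the logarithm of the density is $\int_0^1v_t\cdot dB_t+\frac12\int_0^1\|v_t\|^2dt$, and the stochastic integral has mean zero.

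**(B)** *For $0<t<1$ and $\tau^2=t/(1-t)$, there is a standard Gaussian vector $Z'$, independent of $X_1$, such that $v_t=\mathbb E[X_1+\tau Z'\mid\mathcal F_t]$.*

Put $Z'=(tX_1-X_t)/\sqrt{t(1-t)}$. Under Wiener measure it is standard Gaussian and independent of $X_1$. A density which depends only on $X_1$ preserves both facts. We have $X_1+\tau Z'=(X_1-X_t)/(1-t)$, and differentiating the heat kernel gives
$$\mathbb E[X_1-X_t\mid\mathcal F_t]=(1-t)\,\frac{\nabla P_{1-t}g\,(X_t)}{P_{1-t}g\,(X_t)}=(1-t)\,v_t.$$

**(C)** *For every Lipschitz $f$ and every bounded progressively measurable drift $u$,*
$$\mathbb Ef\Big(B_1+\int_0^1u_t\,dt\Big)\le\log\mathbb E\,e^{f(Z)}+\frac12\,\mathbb E\int_0^1\|u_t\|^2dt.$$

By Girsanov's theorem,
$$\mathbb E\,e^{f(Z)}=\mathbb E\exp\Big(f\Big(B_1+\int_0^1u_t\,dt\Big)-\int_0^1u_t\cdot dB_t-\frac12\int_0^1\|u_t\|^2dt\Big),$$
and Jensen's inequality gives the claim.
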